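# Regret against All Contractions of the Euclidean Ball, and the Price of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale proved that, for a finite set of deviations, efficient fixed point computation gives an efficient algorithm with regret $O(\sqrt T)$. They suggested that finiteness can be dropped. We examine this for linear payoffs and the set of all $q$-Lipschitz self-maps of the Euclidean unit ball in $\mathbb R^n$, where $0<q<1$ is fixed.

Let $d=\arcsin q/(2\arccos q)$. For $T\ge n^{2d+1}$, we show that the minimax expected regret of randomized algorithms against oblivious adversaries is $n^{d}\sqrt T$, up to factors polylogarithmic in $nT$. A polynomial time algorithm handles adaptive adversaries and loses a further factor of $\sqrt n$. The exponent $d$ is unbounded as $q\to1$. Hence the nonexpansive maps, whose fixed points are easy to approximate, admit no regret bound of the form $\mathrm{poly}(n)\,T^{1-c}$ with $c>0$.

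## 1 Introduction

An agent who makes repeated decisions can judge her play by asking whether some fixed rule for modifying her decisions would have earned more. Given a set $\Phi$ of such rules, called deviations, the largest gain from any one of them is her $\Phi$-regret. A larger $\Phi$ is a more demanding benchmark, and agents who meet it reach a more stable kind of equilibrium.

Hazan and Kale [13] identified what this costs when $\Phi$ is finite. An efficient deterministic no regret algorithm exists exactly when fixed points of convex combinations of the deviations can be approximated efficiently, and the regret is then $O(\sqrt{T\log|\Phi|})$. In a footnote they describe an extension to infinite $\Phi$ as very plausible.

The natural test is the set of all contractions with a given factor $q<1$. This set is convex, and plain iteration finds its fixed points. It is also very large. The reduction of [13], and its extension by Gordon, Greenwald and Marks [12], runs an external regret algorithm over $\Phi$. On arbitrary evaluation points, the external regret over contractions in dimension $n$ grows at least like $T^{1-1/n}$, because a contraction can move $T$ well separated points independently by about $T^{-1/n}$.

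We show that on the Euclidean ball, with linear payoffs and randomized play, the rate $\sqrt T$ nevertheless survives up to logarithms. The factor $\sqrt{\log|\Phi|}$ is replaced by a power of the dimension, with exponent

$$d=\frac{\arcsin q}{2\arccos q}.$$

Our main result is that this exponent is exact for oblivious adversaries and horizons $T\ge n^{2d+1}$. It equals $1/4$ at $q=1/2$, equals $1$ at $q=\sqrt3/2$, and tends to infinity as $q\to1$. For comparison, the affine self-maps of the ball admit regret $O(\sqrt{nT})$ by [12, 20]. So for $q>1/\sqrt2$, nonlinear contractions are polynomially harder than all affine deviations together. At $q=1$ fixed points are still easy, but no bound $\mathrm{poly}(n)\,T^{1-c}$ holds, even with unlimited computation.

The upper bound with the exact exponent uses the minimax theorem and is not efficient. Our efficient algorithm has exponent $d+1/2$ and also works against adaptive adversaries. We do not know whether this gap is necessary, or whether the upper bounds extend to deterministic play or concave payoffs.

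Previous work gives efficient algorithms for affine deviations [10, 2] and for finite dimensional families [18, 19]. The latter papers also use randomized play. Gradient descent has $O(\sqrt T)$ regret against proximal maps [7], and related guarantees hold for other displacements that are gradients [15]. These classes do not contain all contractions, which may be nonlinear and rotate at the same time. Results for all continuous deviations [16], or for all deviations [9, 14], give much slower convergence. The accompanying lower bounds [9, 14, 11] use deviations that are not required to contract.

Several of our tools are borrowed. Embedding a hard instance by nearly orthogonal vectors is the method of [11]. We need the embedding to preserve the Lipschitz constant almost exactly, and use restricted isometries and dual certificates in the manner of Candès and Tao [8]. The matrix in the lower bound is a classical Toeplitz matrix [6]. The algorithms use a fractional difference, which is a multiplier of Zames–Falb type [17], and the contraction property of Dirichlet forms [5]. Their last step uses minimax duality [1] or response-based approachability [4], which was brought to swap regret in [2].

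## 2 Preliminaries

### 2.1 No regret algorithms

Let $K$ be the unit ball of the Euclidean norm $|\cdot|$ on $\mathbb R^n$, with $n\ge2$. In round $t=1,\dots,T$ the algorithm chooses $x_t\in K$, possibly at random. It then sees a vector $g_t\in K$ and earns $\langle g_t,x_t\rangle$. The horizon $T$ is known.

**Definition 1** ($\Phi$-regret). *For a set $\Phi$ of maps $K\to K$,*

$$\mathrm{Regret}_\Phi(T)=\sup_{\phi\in\Phi}\sum_{t=1}^T\langle g_t,\phi(x_t)-x_t\rangle .$$

An *oblivious* adversary fixes all the $g_t$ in advance. An *adaptive* adversary may choose $g_t$ after seeing $x_1,\dots,x_{t-1}$. We measure running time in real arithmetic, allowing convex quadratic programming as a subroutine.

### 2.2 Contractions and fixed points

**Definition 2.** *For $0<q\le1$, $\Phi_q$ is the set of all maps $\phi:K\to K$ with $|\phi(x)-\phi(y)|\le q|x-y|$ for all $x,y\in K$.*

Each $\Phi_q$ is convex and has an FPTAS for fixed points. Indeed, if $z$ is a fixed point of $\phi\in\Phi_1$, the step $x\mapsto(x+\phi(x))/2$ decreases $|x-z|^2$ by at least $|\phi(x)-x|^2/4$. So $O(1/\varepsilon^2)$ evaluations find a point with $|\phi(x)-x|\le\varepsilon$.

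From now on $0<q<1$ is fixed, and **all implied constants may depend on $q$**. Put

$$\nu=\frac2\pi\arccos q,\qquad\text{so that}\qquad d=\frac{1-\nu}{2\nu},\qquad \frac1\nu=2d+1 .$$

The notation $\tilde O$ hides a factor $(\log nT)^{O(1)}$. We use the elementary estimate

$$\Omega(b^{-s})\ \le\ \prod_{i=1}^{b-1}\Big(1-\frac si\Big)\ \le\ b^{-s}.\tag{1}$$

The upper bound holds for $0\le s\le1$, and the lower bound holds when $s$ is also bounded away from $1$.

### 2.3 Random matrices

A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

**Theorem 1** ([3]). *There is an absolute constant $c>0$ with the following property. Let $A$ be an $n\times H$ matrix of independent uniform $\pm1/\sqrt n$ entries, and let $O$ be a fixed orthogonal matrix. If $0<\varepsilon<1$ and $k\log(eH/\varepsilon)\le c\varepsilon^2n$, then with probability at least $1-2e^{-c\varepsilon^2n}$ the matrix $W=AO$ satisfies*

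$$(1-\varepsilon)|z|\le|Wz|\le(1+\varepsilon)|z|\qquad\text{for all $2k$-sparse }z.\tag{2}$$

## 3 Regret against contractions

The main result is the following.

**Theorem 2.** *Fix $0<q<1$, and consider linear payoffs on the unit ball of $\mathbb R^n$.*

1. *If $T\ge n^{2d+1}$, every randomized algorithm has expected $\Phi_q$-regret $\Omega\big((n/\log^6n)^d\sqrt T\big)$ against some oblivious adversary.*
2. *For every $T$, some randomized algorithm has expected $\Phi_q$-regret $\tilde O(n^d\sqrt T)$ against every oblivious adversary.*
3. *For every $T$, some randomized algorithm running in time $\mathrm{poly}(n,T)$ has expected $\Phi_q$-regret $\tilde O(n^{d+1/2}\sqrt T)$ against every adaptive adversary.*

Part 1 limits any extension of the equivalence in [13] to infinite sets.

**Corollary 3.** *The set $\Phi_1$ has an FPTAS for fixed points. Yet there are no constants $a,c>0$ for which expected $\Phi_1$-regret $O(n^aT^{1-c})$ is achievable for all $n$ and $T$.*

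*Proof.* Choose $q$ so that $(a+\frac12)\nu<c$, and let $T=\lceil n^{1/\nu}\rceil$. Since $\Phi_q\subseteq\Phi_1$, part 1 gives regret at least $T^{1-\nu/2-o(1)}$. The proposed bound is $O(T^{1-c+a\nu})$, which is smaller for large $n$. $\square$

Part 3 gives a rate of convergence to equilibrium. Suppose that two players choose points in unit balls of $\mathbb R^n$, and that each payoff is linear in the player's own point, with gradient of norm at most $1$. By Theorem 2 of [13], after $\tilde O(n^{2d+1}/\varepsilon^2)$ rounds their empirical play is a $\Phi_q$-equilibrium up to expected error $\varepsilon$.

## 4 The lower bound

We first build an affine contraction in dimension $H\approx n^{1/\nu}$. The adversary will choose payoffs so that the gain of this deviation depends on the learner's point only through terms of mean zero. We then transfer the contraction to dimension $n$ by nonlinear maps.

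Let $H$ be a power of two, and let $O$ be the orthogonal matrix whose columns are the Haar basis of $\mathbb R^H$. Write $e_b$ for the standard basis vectors and $\mathbf 1$ for the all ones vector.

**Lemma 4.** *Let $0<\gamma\le\arcsin(q)/\pi$, and define the $H\times H$ matrix*

$$G_{jk}=\frac{\sin\pi\gamma}{\pi(j-k+\gamma)}.$$

*Then $\|I-\cos(\pi\gamma)G\|\le\sin\pi\gamma$, and there are vectors $u_1,\dots,u_H$ such that:*

*(a) $u_b$ is supported on $\{1,\dots,b\}$, $u_b(b)=1$, $|u_b|=O(1)$ and $\langle u_b,\mathbf 1\rangle\ge b^\gamma$;*

*(b) $(Gu_b)_j=0$ for $j<b$, and $(Gu_b)_b=(1+\chi_b)G_{bb}$ with $0\le\chi_b\le1$;*

*(c) each $v\in\{u_b,Gu_b,e_b,Ge_b\}$ satisfies $\|O^\top v\|_1=O(\log 2H)$.*

*Proof.* We have $G_{jk}=\frac1{2\pi}\int_0^{2\pi}e^{i\gamma(\omega-\pi)}e^{i(j-k)\omega}d\omega$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol, so $\|G\|\le1$. For $|\vartheta|\le\pi\gamma$ we have $|1-\cos(\pi\gamma)e^{i\vartheta}|^2\le1-\cos^2\pi\gamma$, which gives the first claim.

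Define $v_b(1),\dots,v_b(b)$ by the partial fraction expansion

$$R_b(z)=\frac{\prod_{j=1}^{b-1}(z-j)}{\prod_{k=1}^{b}(z-k+\gamma)}=\sum_{k=1}^b\frac{v_b(k)}{z-k+\gamma},$$

and set the other entries of $v_b$ to zero. Letting $z\to\infty$ gives $\langle v_b,\mathbf 1\rangle=1$. The residues are

$$v_b(k)=\prod_{i=1}^{k-1}\Big(1-\frac\gamma i\Big)\prod_{i=1}^{b-k}\Big(1-\frac{1-\gamma}i\Big).$$

Let $u_b=v_b/v_b(b)$. By (1), $\langle u_b,\mathbf 1\rangle\ge b^\gamma$ and $u_b(k)=O\big((b/k)^\gamma(b-k+1)^{\gamma-1}\big)$. Since $\gamma$ is bounded away from $1/2$, the squares sum to $O(1)$ over $k\ge b/2$ and to $O(b^{2\gamma-1})$ over $k<b/2$. This proves (a).

Next, $(Gv_b)_j=R_b(j)\sin(\pi\gamma)/\pi$, which vanishes for $j<b$. Evaluating at $j=b$ gives

$$1+\chi_b=\prod_{i=1}^{b-1}(1-\gamma^2/i^2)^{-1}\in[1,\ \pi\gamma/\sin\pi\gamma]\subseteq[1,2].$$

This proves (b).

For (c), call a vector *simple* if it is monotone and of one sign on some interval, and zero elsewhere. Let $v$ be simple, and consider its sums over consecutive blocks of length $m$. Each is at most $\sqrt m\,|v|$ in absolute value, and the nonzero sums are monotone apart from the first and last. Their total variation is therefore $O(\sqrt m\,|v|)$. The Haar coefficients at this scale are differences of adjacent sums divided by $\sqrt{2m}$. Summing over scales gives $\|O^\top v\|_1=O(|v|\log2H)$.

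Each vector in (c) has norm $O(1)$ and splits into at most two simple vectors with disjoint supports. For $e_b$ and $Ge_b$ this is immediate. For $u_b$, the ratio $u_b(k+1)/u_b(k)$ increases with $k<b$. For $Gu_b$, when $j\ge b$ we have $R_b(j)>0$ and

$$\frac{R_b(j+1)}{R_b(j)}=\frac{j}{j+\gamma}\cdot\frac{j-b+\gamma}{j-b+1}<1.\qquad\square$$

The next lemma moves between the two dimensions with almost no loss in the Lipschitz constant.

**Lemma 5.** *Suppose that $W$ satisfies (2) with $\varepsilon<1/3$, and let $\theta=3/\sqrt k$. There is a $(1+\varepsilon)$-Lipschitz map $\mathrm{Enc}:K\to\mathbb R^H$ and a $(1-\varepsilon)^{-1}$-Lipschitz map $\mathrm{Dec}$ from the unit ball of $\mathbb R^H$ to $\mathbb R^n$. Both vanish at $0$, and*

$$\|\mathrm{Enc}(x)-W^\top x\|_\infty\le\theta,\qquad\|W^\top\mathrm{Dec}(\xi)-\xi\|_\infty\le\theta .$$

*Proof.* Obtain $\mathrm{Enc}(x)$ by applying $s\mapsto\mathrm{sign}(s)\max(|s|-\theta,0)$ to each entry of $W^\top x$. By (2), any $2k$ entries of $W^\top x$ have norm at most $(1+\varepsilon)|x|$. Since $\theta\sqrt k=3$, the vector $\mathrm{Enc}(x)$ is $k$-sparse. Two such vectors differ in at most $2k$ entries, so (2) also gives the Lipschitz bound.

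Given $\xi$, let $z$ minimize $\frac12|Wz|^2-\langle\xi,z\rangle+\theta\|z\|_1$ over $k$-sparse vectors. A minimizer exists by (2). Put $\mathrm{Dec}(\xi)=Wz$. On the support $J$ of $z$,

$$(\xi-W^\top Wz)_j=\theta\,\mathrm{sign}(z_j).$$

Multiplying by $z_j$ and summing gives $|Wz|^2\le\langle\xi,z\rangle$, so $|Wz|\le|\xi|/(1-\varepsilon)$. The same equations then give $\theta\sqrt{|J|}\le1+\frac{1+\varepsilon}{1-\varepsilon}<3$, so $|J|<k$.

Thus any single entry of $z$ may be varied without violating sparsity, and optimality gives $\xi-W^\top Wz\in\theta\,\partial\|z\|_1$. This proves the error bound. For two inputs $\xi,\xi'$, monotonicity of the subdifferential gives $|W(z-z')|^2\le\langle\xi-\xi',z-z'\rangle$. The Lipschitz bound follows from (2). $\square$

*Proof of Theorem 2, part 1.* Constant deviations and random payoffs $\pm e_1$ already force regret $\Omega(\sqrt T)$, so we may assume that $n$ is large. Let $\ell=\log n$ and $\varepsilon=1/\ell$, and define $\gamma\in(0,\frac12)$ and $\beta$ by

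$$\sin\pi\gamma=q\,\frac{1-\varepsilon}{1+\varepsilon},\qquad\beta=(1-q)(1-\varepsilon).$$

Let $H$ be the largest power of two not exceeding $(n/\ell^6)^{1/\nu}$. Since $1-2\gamma=\nu+O(1/\ell)$,

$$H^{\gamma-1/2}=\Theta(H^{-\nu/2})=\Theta(\ell^3/\sqrt n).\tag{3}$$

*The payoffs.* Use $H$ blocks of $\tau=\lfloor T/H\rfloor$ rounds, and give zero payoff in any remaining rounds. Let $\zeta=1/(2\lceil\sqrt\tau\rceil)$. In each block run an independent fair random walk from $0$, with one step $\pm\zeta$ per round, stopped on reaching $\pm\frac12$. At the end of block $b$, draw a sign $\sigma_b$ whose mean is the final position of the walk. These signs are independent and uniform.

Independently, draw $a_1,\dots,a_H$ uniformly from $\{\pm1/\sqrt n\}^n$. Let $A$ have columns $\sigma_ba_b$.

Call a round of block $b$ *active* if the walk has not yet stopped and $|A(u_b-e_b)|\le2|u_b|$. The second condition depends only on earlier blocks, and has probability at least $3/4$ by Markov's inequality. The walk takes at least $\tau/2$ steps in expectation. This is clear if it stops with probability at most $1/2$. Otherwise its final position $s$ gives an expected number of steps $\mathbb E[s^2]/\zeta^2\ge\tau/2$. So each block has at least $3\tau/8$ active rounds in expectation.

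Inactive rounds have zero payoff. In an active round where the walk moves from $s$ to $s+\zeta r$, with $r=\pm1$, put

$$\kappa=\frac{\zeta}{1+\chi_bs^2},\qquad y=r-\chi_b\kappa s,\qquad w=\kappa u_b+(\sigma_by-\kappa)e_b .$$

The vector $Aw=\kappa A(u_b-e_b)+ya_b$ does not involve $\sigma_b$ or any later sign, and its norm is at most a constant $C_0$. The payoff vector is $Aw/C_0$. This adversary is oblivious.

*The deviation.* By Theorem 1, $W=AO$ satisfies (2) with $k=\Theta(n/\ell^3)$, except with probability $e^{-\Omega(n/\ell^2)}$. Let $\Gamma=I-\cos(\pi\gamma)G^\top$. When (2) holds, define

$$\phi(x)=\mathrm{Dec}\Big(O^\top\big(\Gamma O\,\mathrm{Enc}(x)+\beta\mathbf 1/\sqrt H\big)\Big).$$

The argument of $\mathrm{Dec}$ has norm at most $q(1-\varepsilon)+\beta=1-\varepsilon$. Hence $\phi\in\Phi_q$ by Lemmas 4 and 5. When (2) fails, let $\phi=0$. In both cases define $E(x)$ by

$$A^\top\phi(x)=\Gamma A^\top x+\beta\mathbf 1/\sqrt H+E(x).$$

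If the learner plays $x$ in an active round, then

$$\langle Aw,\phi(x)-x\rangle=-\cos(\pi\gamma)\sum_j\sigma_j(Gw)_j\langle a_j,x\rangle+\frac{\beta\langle w,\mathbf 1\rangle}{\sqrt H}+\langle w,E(x)\rangle.\tag{4}$$

*The first two terms.* Let $\mathcal F$ record the learner's coins, all the $a_j$, and all steps and signs drawn before this round. It determines $x$. Given $\mathcal F$, we have $\mathbb E\sigma_b=s$ and $\mathbb E[\sigma_br]=\zeta$. Therefore

$$\mathbb Ey=-\chi_b\kappa s,\qquad\mathbb E[\sigma_by]=\kappa,\qquad\mathbb Ew=\kappa u_b .$$

We claim that $\mathbb E[\sigma_j(Gw)_j\mid\mathcal F]=0$ for every $j$. For $j<b$, the sign is known and $(Gu_b)_j=0$. For $j>b$, the sign is uniform and independent of $w$ and $\mathcal F$. For $j=b$, the expectation is

$$G_{bb}\big(\kappa s(1+\chi_b)-\chi_b\kappa s-\kappa s\big)=0 .$$

So the first term of (4) has mean zero. The second has conditional mean at least $\beta\zeta b^\gamma/(2\sqrt H)$.

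*The error term.* Condition on $\mathcal F$ and on all the signs, which together determine $E(x)$. The conditional mean of $r$ is $\sigma_b\zeta/(1+\sigma_bs)$, of absolute value at most $2\zeta$. So the conditional mean of $w$ is $\kappa u_b+Ze_b$ with $|Z|\le4\zeta$.

When (2) holds, Lemma 5 gives

$$|\langle v,E(x)\rangle|\le\theta\big(\|O^\top v\|_1+\|O^\top\Gamma^\top v\|_1\big).$$

For $v=u_b$ and $v=e_b$, this is $O(\ell^{5/2}/\sqrt n)$ by Lemma 4(c). When (2) fails, $|E(x)|\le\sqrt H+1$, and this case contributes negligibly. The expected error in a round is thus $O(\zeta\ell^{5/2}/\sqrt n)$ in absolute value.

Summing over rounds,

$$C_0\,\mathbb E\,\mathrm{Regret}_{\Phi_q}(T)\ \ge\ \zeta\tau H\Big(\Omega(H^{\gamma-1/2})-O(\ell^{5/2}/\sqrt n)\Big).$$

By (3) the first term dominates. The right side is $\Omega(\sqrt T\,H^{(1-\nu)/2})=\Omega((n/\ell^6)^d\sqrt T)$. Averaging yields a fixed payoff sequence with this expected regret. $\square$

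## 5 The algorithms

The algorithms group rounds into batches and move only between batches. Waiting for the end of a batch causes an error proportional to the predictable fluctuation of the payoffs. In $\mathbb R^n$, however, a $1/\sqrt n$ share of that fluctuation lies along one of a few fixed directions. Sorting the rounds by direction turns this share into negative regret, which pays for the error.

Throughout this section $L=\lceil C\log(nT)\rceil$, where $C$ is sufficiently large in terms of $q$. Implied constants in Lemmas 6 and 7 do not depend on $C$. Define $\alpha\in(0,\nu)$ and $H$ by

$$\cos(\pi\alpha/2)=q+2/L,\qquad H=\big\lceil(nL^{18})^{1/\alpha}\big\rceil .$$

Then $\alpha=\nu-O(1/L)$, and so $H^{1-\alpha}=\tilde O(n^{2d})$.

### 5.1 Fractional gradient steps

Write $(1-z)^\alpha=1-\sum_{j\ge1}p_jz^j$. The $p_j$ are positive and sum to $1$. By (1),

$$\mu:=1-\sum_{j<H}p_j=\prod_{j<H}(1-\alpha/j)=\Omega(H^{-\alpha}).$$

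Given a closed convex set $\mathcal C$, a starting point $o\in\mathcal C$, a step size $\eta$ and inputs $u_1,u_2,\dots$, define

$$\xi_b=o+\sum_{j<b}p_j(y_{b-j}-o),\qquad y_b=\Pi_{\mathcal C}(\xi_b+\eta u_b),\tag{5}$$

where $\Pi_{\mathcal C}$ is Euclidean projection. The point $\xi_b$ lies in $\mathcal C$ and depends only on earlier inputs.

Extend finite sequences of vectors by zero, and put

$$\|f\|_\alpha^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\omega}|^\alpha\,\Big|\sum_bf_be^{ib\omega}\Big|^2d\omega .$$

We need three facts about this norm.

(F1) If $\psi$ is $\lambda$-Lipschitz and $\psi(0)=0$, then $\|\psi(f)\|_\alpha\le\lambda\|f\|_\alpha$. Indeed, the binomial series writes $(2-2\cos\omega)^{\alpha/2}$ as a nonnegative combination of the functions $1-\cos^k\omega$, and hence of the functions $1-\cos j\omega$. So $\|f\|_\alpha^2$ is a nonnegative combination of the sums $\sum_b|f_b-f_{b-j}|^2$.

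(F2) We have $\|f\|_\alpha^2\le2\sum_b|f_b|^2$. The indicator $\mathbf 1$ of an interval of length at most $H$ has $\|\mathbf 1\|_\alpha^2=O(H^{1-\alpha})$, since its Fourier transform has modulus at most $\min(H,\pi/|\omega|)$.

(F3) Let $\Delta f_b=f_b-\sum_jp_jf_{b-j}$. Its Fourier multiplier $(1-e^{i\omega})^\alpha$ has argument at most $\pi\alpha/2$ in absolute value. Hence

$$\sum_b\langle\Delta f_b,f'_b\rangle\le\|f\|_\alpha\|f'\|_\alpha,\qquad\sum_b\langle\Delta f_b,f_b\rangle\ge(q+2/L)\|f\|_\alpha^2 .$$

**Lemma 6.** *Run (5) for at most $H$ steps. Let $\psi$ be $(q+1/L)$-Lipschitz on $\mathcal C$, and suppose that $\langle\xi_b+\eta u_b-y_b,\ \psi(y_b)-y_b\rangle\le0$ for every $b$. Then*

$$\sum_b\langle u_b,\psi(\xi_b)-\xi_b\rangle+\frac{\|\xi-o\|_\alpha^2}{4\eta L}\ \le\ O\Big(\frac{LH^{1-\alpha}}\eta\Big)|\psi(o)-o|^2+3\eta\sum_b|u_b|^2 .$$

*Proof.* Translate so that $o=0$. Then $y_b-\xi_b=\Delta y_b$ at every step. Split $\psi(y_b)$ as $(\psi(y_b)-\psi(0))+\psi(0)$. The hypothesis, (F1) and (F3) give

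$$\begin{aligned}\eta\sum_b\langle u_b,\psi(y_b)-y_b\rangle&\le\sum_b\langle\Delta y_b,\psi(y_b)-y_b\rangle\\&\le-\frac{\|y\|_\alpha^2}L+|\psi(0)|\,\|\mathbf 1\|_\alpha\|y\|_\alpha\ \le\ -\frac{\|y\|_\alpha^2}{2L}+\frac L2|\psi(0)|^2\|\mathbf 1\|_\alpha^2 .\end{aligned}$$

Divide by $\eta$. Since $|y_b-\xi_b|\le\eta|u_b|$, replacing $y_b$ by $\xi_b$ on the left costs at most $2\eta|u_b|^2$. By (F2), $\|\xi\|_\alpha^2\le2\|y\|_\alpha^2+4\eta^2\sum_b|u_b|^2$. Together with the bound on $\|\mathbf 1\|_\alpha$, this proves the lemma. $\square$

### 5.2 Playing with hints

We now describe a procedure that receives vectors $m_1,\dots,m_T\in K$, called *hints*, and files each in a *batch*. Every batch has a point of $K$, fixed when the batch is opened. Batches are grouped into *runs*, and runs into *epochs*. There are always $N$ open batches, where $N$ is an even parameter. Let

$$\Lambda=L^7\sqrt{NH^{1-\alpha}T}.$$

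The procedure maintains an affine function $P$ on $K$, initially the constant $\Lambda$.

*Starting an epoch.* Choose a unit vector $c$ minimizing $P$ on $K$. Put $B=P(c)$, $S=P(0)$ and $D(v)=1-\langle c,v\rangle$. Since $P(v)=B+(S-B)D(v)$, and $B$ will stay positive,

$$P(v)\ge\max\{B,\ SD(v)/2\}\qquad(v\in K).\tag{6}$$

Set

$$k=\frac S{NL^2},\qquad\eta=\frac{L^2H^{1-\alpha}}k,\qquad a=\frac{12L\sqrt{nBS}}{NH},\qquad w=\frac{2S}{NH}.$$

For a vector $m$, let $m^+=\max(\langle m,c\rangle,0)$ and $h(m)=m-m^+c$. Thus $|h(m)|$ is the distance from $m$ to the ray through $c$. Choose a list $\mathcal D$ of $N/2$ unit vectors, as specified in Section 5.3.

*Filing hints.* The *type* of $m$ records whether $\langle m,c\rangle\ge0$, and which $e\in\mathcal D$ maximizes $\langle h(m),e\rangle$. Each of the $N$ types has one current run with one open batch, which receives the hints of that type.

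A batch closes as soon as its hints satisfy $\sum|h(m)|\ge a$ or $\sum m^+\ge w$. After $H$ closed batches a run is *complete*, and a new run replaces it. Write $M_{\rho,b}$ for the sum of the hints in batch $b$ of run $\rho$, and let $M_\rho=\sum_bM_{\rho,b}$.

*Choosing points.* Each run uses its own copy of (5) to choose the point $X_{\rho,b}$ of each batch. A run is *narrow* if its type has $\langle m,c\rangle\ge0$ and if $w\ge L^5(a+1)$. Otherwise it is *wide*.

- A wide run uses $\mathcal C=K$, $o=c$, $X_{\rho,b}=\xi_b$ and $u_b=M_{\rho,b}$.
- A narrow run uses the ball $\mathcal C$ of radius $L^{-1/2}$ about $o=0$ in the subspace $c^\perp$. With $X(\xi)=\xi+\sqrt{1-|\xi|^2}\,c$, it sets

$$X_{\rho,b}=X(\xi_b),\qquad w_b=\frac{\langle M_{\rho,b},c\rangle}{\sqrt{1-|\xi_b|^2}},\qquad u_b=M_{\rho,b}-w_bX_{\rho,b}=h(M_{\rho,b})-w_b\xi_b .$$

*Ending an epoch.* The epoch ends when $2N$ runs are complete or the hints are exhausted. It contains at most $3N$ runs. For each of them, complete or not, add to $P$ the affine function

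$$Q_\rho(v)=\max_{x\in K}\big\{\langle M_\rho,x\rangle-k|x-c|^2\big\}-\langle M_\rho,v\rangle+4kD(v).$$

The maximum is attained at $x_\rho=\Pi_K(c+M_\rho/(2k))$.

**Lemma 7.** *Suppose that in each of the first $L$ epochs every hint satisfies*

$$\max_{e\in\mathcal D}\langle h(m),e\rangle\ge\frac{|h(m)|}{2\sqrt n}.\tag{7}$$

*Then for every $\phi\in\Phi_q$, the displacements $f_{\rho,b}=\phi(X_{\rho,b})-X_{\rho,b}$ of all opened batches satisfy*

$$\sum_{\rho,b}\langle M_{\rho,b},f_{\rho,b}\rangle+\frac T\Lambda\sum_\rho\|f_\rho\|_\alpha^2\ \le\ O(\Lambda).$$

*Proof.* **Step 1: there are at most $L$ epochs.** For $v\in K$, strong concavity of the maximand gives

$$Q_\rho(v)\ge k|v-x_\rho|^2-k|v-c|^2+4kD(v)\ge\frac k2|x_\rho-c|^2.\tag{8}$$

Here we used $|v-x_\rho|^2\ge\frac12|x_\rho-c|^2-|v-c|^2$ and $|v-c|^2\le2D(v)$. So $P$ never decreases at any point of $K$, and $S\ge B\ge\Lambda$ always. Directly from the definition, $|M_\rho|\le Q_\rho(0)\le|M_\rho|+4k$.

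Consider a complete run in one of the first $L$ epochs. We claim that $Q_\rho(0)\ge S/N$ or $\min_KQ_\rho\ge B/N$. If the first alternative fails, then $|M_\rho|<S/N$. Fewer than $H/2$ batches can then have $\sum m^+\ge w$, so at least $H/2$ have $\sum|h(m)|\ge a$. The map $h$ is additive on hints of one type, so (7) gives

$$|h(M_\rho)|\ge\frac{Ha}{4\sqrt n}=\frac{3L\sqrt{BS}}N .$$

Write $c+M_\rho/(2k)=sx_\rho$, where $1\le s\le1+|M_\rho|/(2k)$. Then $M_\rho/(2k)=(s-1)c+s(x_\rho-c)$, and therefore

$$|x_\rho-c|\ge\frac{|h(M_\rho)|}{2k+|M_\rho|}\ge\frac{3L}2\sqrt{B/S}.$$

Now (8) gives the second alternative.

An epoch with $2N$ complete runs therefore doubles $S$ or $B$. After $j\le L$ such epochs, $S^2\ge SB\ge2^j\Lambda^2$. On the other hand, $S\le(1+12/L^2)^j(\Lambda+T)\le2(\Lambda+T)$. Hence $2^j\le4(1+T)^2$, which forces $j<L$.

**Step 2: the inputs are small.** We show that $|u_b|=O(L^5(a+1))$ in every run. A batch exceeds each of its thresholds by at most $1$, so the bound is immediate for wide runs.

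For a narrow run, note that $\eta w=2L^4H^{-\alpha}$ and $0\le w_b\le4w$. Thus $0\le\eta w_b\le1$. Let

$$r=\frac{\eta(a+1)}\mu=O\Big(\frac{L^4(a+1)}w\Big)=O(1/L),$$

so that $r\le L^{-1/2}$. If all earlier $y$'s have norm at most $r$, then $|\xi_b|\le(1-\mu)r$, and

$$|\xi_b+\eta u_b|=|(1-\eta w_b)\xi_b+\eta h(M_{\rho,b})|\le r .$$

By induction, the projection in (5) never acts in a narrow run. Also $|u_b|\le a+1+4wr=O(L^4(a+1))$.

**Step 3: one run.** Let $z$ be the fixed point of $\phi$. Put

$$\bar z=\frac{2z}{1+|z|^2}\in K,\qquad\delta=\frac{(1-q)^2}2,\qquad\phi_\rho(x)=\phi(x)+\delta(x_\rho-\bar z).$$

For every unit vector $y$ we have $1-\langle y,\bar z\rangle=|y-z|^2/(1+|z|^2)$, and

$$\langle y,\phi(y)-y\rangle\le-\tfrac12|\phi(y)-y|^2\le-\delta|y-z|^2 .$$

Since $\langle y,x_\rho\rangle\le1$, the translated map still points inward:

$$\langle y,\phi_\rho(y)-y\rangle\le0\qquad\text{whenever }|y|=1.\tag{9}$$

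Taking $y=c$ in the identity shows that $|z-c|^2\le2D(\bar z)$. Also $|\bar z-c|^2\le2D(\bar z)$ and $|\phi(c)-c|\le2|z-c|$. Hence

$$|\phi(c)-c|^2+|\phi_\rho(c)-c|^2=O\big(D(\bar z)+|x_\rho-c|^2\big).\tag{10}$$

For a wide run, apply Lemma 6 with $\psi=\phi_\rho$. Its hypothesis follows from (9).

For a narrow run, let $\psi(\xi)$ be the orthogonal projection of $\phi_\rho(X(\xi))$ onto $c^\perp$. Its Lipschitz constant is at most $q/\sqrt{1-1/L}\le q+1/L$. The hypothesis of Lemma 6 holds because the projection in (5) never acts. Since $M_{\rho,b}=u_b+w_bX_{\rho,b}$ with $u_b\in c^\perp$ and $w_b\ge0$, inequality (9) gives

$$\langle M_{\rho,b},\phi_\rho(X_{\rho,b})-X_{\rho,b}\rangle\le\langle u_b,\psi(\xi_b)-\xi_b\rangle .$$

For wide runs this last relation holds with equality.

In both cases $|\psi(o)-o|\le|\phi_\rho(c)-c|$, and (F1) gives

$$\|f_\rho\|_\alpha\le4\|\xi-o\|_\alpha+|\phi(c)-c|\,\|\mathbf 1\|_\alpha .$$

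Since $S\ge\Lambda$, we have

$$\eta\le\frac{\Lambda}{L^{10}T}.\tag{11}$$

So the term $\|\xi-o\|_\alpha^2/(4\eta L)$ in Lemma 6 covers the contribution of $\|\xi-o\|_\alpha$ to $(T/\Lambda)\|f_\rho\|_\alpha^2$. Using (F2), (10) and $LH^{1-\alpha}/\eta=k/L$, we obtain

$$\begin{aligned}\sum_b\langle M_{\rho,b},f_{\rho,b}\rangle+\frac T\Lambda\|f_\rho\|_\alpha^2&\le-\delta\langle M_\rho,x_\rho-\bar z\rangle+O\Big(\frac kL\Big)\big(D(\bar z)+|x_\rho-c|^2\big)+3\eta\sum_b|u_b|^2\\&\le-\delta Q_\rho(\bar z)+5kD(\bar z)+3\eta\sum_b|u_b|^2 .\end{aligned}$$

The last line holds because $L$ is large enough to make the $O(k/L)$ coefficient at most $\delta k$.

**Step 4: summing.** Let $P^*$ be the final value of $P(\bar z)$. The terms $-\delta Q_\rho(\bar z)$ sum to $-\delta(P^*-\Lambda)$. By (6), the terms $5kD(\bar z)$ of one epoch sum to $O(P^*/L^2)$.

An empty batch has $u_b=0$. By Step 2, any other batch has $\eta|u_b|^2=O(\eta L^{10}a^2)+O(\eta L^{10})$. There are at most $T$ nonempty batches, so by (11) the second terms total $O(\Lambda)$. Within one epoch, the first terms total

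$$O(NH\eta L^{10}a^2)=O(L^{16}nBH^{-\alpha})=O(B/L^2)=O(P^*/L^2).$$

Over at most $L$ epochs, the whole sum is at most $-\delta(P^*-\Lambda)+O(P^*/L)+O(\Lambda)$. For large $L$ this is at most $O(\Lambda)$. $\square$

### 5.3 Choosing the hints

It remains to produce hints that track the true payoffs.

*Proof of Theorem 2, parts 2 and 3.* In round $t$ the algorithm plays the point of one open batch and files one hint $m_t$. Let $U_{\rho,b}$ be the sum of the $g_t$ over the rounds in which batch $(\rho,b)$ was played, minus $M_{\rho,b}$. Define

$$\kappa_j=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos j\omega}{|1-e^{i\omega}|^{\alpha}}\,d\omega,\qquad\|U\|_*^2=\sum_\rho\sum_{b,b'}\kappa_{b-b'}\langle U_{\rho,b},U_{\rho,b'}\rangle .$$

This is a Hilbert norm, and $\kappa_0=O(1)$ because $\alpha\le\nu<1$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\sum_{\rho,b}\langle U_{\rho,b},f_{\rho,b}\rangle\le\frac T\Lambda\sum_\rho\|f_\rho\|_\alpha^2+\frac\Lambda{4T}\|U\|_*^2 .$$

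The gain of $\phi$ is $\sum_{\rho,b}\langle M_{\rho,b}+U_{\rho,b},f_{\rho,b}\rangle$. So whenever the hypothesis of Lemma 7 holds,

$$\mathrm{Regret}_{\Phi_q}(T)\le O(\Lambda)+\frac\Lambda{4T}\|U\|_*^2,\qquad\text{where }\Lambda=\tilde O\big(n^d\sqrt{NT}\big).\tag{12}$$

We must arrange (7) and $\mathbb E\|U\|_*^2=O(T)$.

*Part 3.* Let $\mathcal D$ consist of the standard basis vectors and their negatives. Then $N=4n$, and (7) always holds.

Before each round, compute $V_i=\sum_{b'}\kappa_{b-b'}U_{\rho,b'}$ for every open batch $i=(\rho,b)$. Let $V=\sum_i\pi_iV_i$ be the point of least norm in their convex hull. Play the point of batch $i$ with probability $\pi_i$. File the hint $m_t=V/|V|$, or $m_t=0$ if $V=0$.

Minimality of $V$ gives $\langle V_j,m_t\rangle\ge|V|$ for every open batch $j$, including the one that receives the hint. The expected increase of $\|U\|_*^2$ in the round is therefore at most

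$$2\big(\langle V,g_t\rangle-\langle V_j,m_t\rangle\big)+4\kappa_0\le4\kappa_0 .$$

Now (12) gives expected regret $\tilde O(n^{d+1/2}\sqrt T)$. Each round takes polynomially many arithmetic operations and one convex quadratic program.

*Part 2.* Round each $g_t$ to a fixed finite $1/T$-net of $K$. This changes the regret by at most $2$, and leaves an oblivious adversary with finitely many pure strategies. By the minimax theorem, it suffices to bound the expected regret when the payoff sequence is drawn from an arbitrary distribution known to the algorithm.

Use the hint $m_t=\mathbb E[g_t\mid g_1,\dots,g_{t-1}]$, and play the point of the batch that receives it. Then $U$ is a martingale, and

$$\mathbb E\|U\|_*^2=\kappa_0\sum_t\mathbb E|g_t-m_t|^2\le\kappa_0T .$$

At the start of each epoch, let $\mathcal D$ consist of $L$ fresh uniform vectors from $\{\pm1/\sqrt n\}^n$ and their negatives. Then $N=4L$. For a fixed vector $h$, the Paley–Zygmund inequality shows that each sampled vector $e$ has $|\langle h,e\rangle|\ge|h|/(2\sqrt n)$ with probability at least $3/16$.

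The fresh vectors are independent of $c$ and of the entire sequence of hints. So the hypothesis of Lemma 7 fails with probability at most $LT(13/16)^L\le1/T$. Regret never exceeds $2T$, so this event contributes at most $2$. Now (12) gives expected regret $\tilde O(n^d\sqrt T)$. $\square$
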